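# Discrete Integration With Short XORs: A First-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The WISH algorithm estimates a partition function from MAP queries under random parity constraints. Ermon, Gomes, Sabharwal and Selman showed that, however short the constraints are, the estimate is unlikely to exceed 16 times the true value. We prove this theorem by bounding one expectation and applying Markov's inequality. The proof needs no ordering of the configurations, no quantiles, no Chernoff bound and no union bound over hash levels. With $T\ge3$ repetitions per level it gives failure probability at most $2^{-T/2}$, independently of the number of variables. The original statement formally also allows $T=1,2$, at confidence levels below 2%, and we show that it is false there.

## 1 INTRODUCTION

The normalizing constant of a discrete graphical model is a sum with exponentially many terms, and it can rarely be computed exactly. The WISH algorithm of Ermon et al. [6] replaces this sum by a small number of optimizations. It finds the heaviest configuration satisfying $i$ random parity constraints, takes a median over repeated trials, and forms a weighted sum of these medians over $i$.

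Long parity constraints are difficult for solvers. In a second paper, Ermon et al. [7] therefore considered hash functions that are merely uniform, which allows constraints of any length. Their Theorem 3 states that the output is still at most 16 times the partition function with high probability. This is the main new guarantee of that paper, and it is our subject. (Their Theorem 1 is quoted from [6], and their Theorem 2 transfers known hardness results for decoding.)

The analyses known to us, including those of later variants [1, 5, 9], compare each median with a quantile of the weights. They require all these comparisons to succeed together, and then compare a sum of quantiles with the partition function.

In this work, we bound the total contribution of the errors instead. The estimate and the partition function are both integrals over a weight threshold. At each threshold, the expected overshoot is bounded by a geometric series, and linearity of expectation does the rest. The whole argument is in Section 4.1. It gives a failure probability that does not depend on the dimension, and Section 5 obtains the same improvement for the two-sided guarantee of [6].

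## 2 PROBLEM STATEMENT

Let $w:\{0,1\}^n\to[0,\infty)$ assign a weight to each **configuration** of $n$ binary variables. In a graphical model $w$ is a product of factors, but we will not use this structure. The quantity to be estimated is the **partition function**

$$Z=\sum_{x\in\{0,1\}^n} w(x).$$

Write $w^*=\max_x w(x)$. We assume $w^*>0$, since otherwise both $Z$ and its estimate are zero.

## 3 BACKGROUND

### 3.1 HASH FAMILIES

**Definition 1.** Let $h$ be drawn at random from a family $\mathcal H^{n,i}$ of functions $\{0,1\}^n\to\{0,1\}^i$. The family is **uniform** if $h(x)$ is uniformly distributed for each $x$. It is **pairwise independent** if, in addition, $h(x)$ and $h(y)$ are independent whenever $x\ne y$.

For example, $h(x)=Ax+b \bmod 2$ is uniform whenever $b$ is uniform and independent of $A$. The rows of $A$ may be arbitrarily sparse.

### 3.2 THE WISH ESTIMATE

**Algorithm 1** (WISH [6, 7], with $T$ repetitions).

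1. For each **level** $i=0,\dots,n$ and each $t=1,\dots,T$, independently draw $h$ from $\mathcal H^{n,i}$ and solve the MAP query $w_i^t=\max\{w(x):h(x)=\mathbf 0\}$.
2. Let $M_i$ be the median of $w_i^1,\dots,w_i^T$.
3. Return $\hat Z=\sum_{i=0}^n c_iM_i$, where $c_0=1$ and $c_i=2^{i-1}$ for $i\ge1$.

An infeasible query has value 0. Level 0 has no constraints, so $M_0=w^*$. For even $T$ the median is the mean of the two middle values, although our theorems hold for any choice between them. The coefficients satisfy

$$c_0+\dots+c_j=2^j. \tag{1}$$

Given parameters $\delta$ and $\alpha$, the number of repetitions used in [7] is

$$T=\left\lceil \frac{\ln(1/\delta)}{\alpha}\,\ln n\right\rceil. \tag{2}$$

### 3.3 EARLIER ANALYSES

The argument of [7], whose last steps are left to [6], runs as follows.

1. Sort the configurations by weight, and let $b_i$ be the $2^i$-th largest weight.
2. Show by Markov's inequality that $w_i^t\le b_{\max\{i-2,0\}}$ with probability at least $3/4$.
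3. Pass to the median by Chernoff's inequality.
4. Take a union bound over the levels.
5. Group the configurations into dyadic bins, and compare the shifted sum of quantiles with $Z$.

If constants are tracked, this yields $\hat Z\le4Z$ except with probability $ne^{-T/8}$. The factor 4 is better than the stated 16, but the probability bound is informative only when $T>8\ln n$.

Several of our ingredients come from this literature. The expression of $Z$ as the area under a tail function motivates WISH in [6], and it is also used by de Colnet and Meel [4]. That uniformity suffices for lower bounds on unweighted counts goes back to Gomes et al. [8]. Bounding a median by listing the possible majorities is a textbook device. For unweighted counting, the factor $\ln n$ in the number of repetitions has been removed by using nested constraints [2, 3]. The step we have not seen elsewhere is to integrate the expected overshoot over thresholds. It handles arbitrary weights and leaves the sampling unchanged.

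## 4 LOWER BOUNDS: UNIFORM HASHING

### 4.1 A FIRST-MOMENT PROOF

**Theorem 1.** *If the families $\mathcal H^{n,i}$ are uniform and $T\ge3$, then*

$$\Pr[\hat Z>16Z]\le 2^{-\lceil T/2\rceil}.$$

*Proof.* Put $k=\lceil T/2\rceil\ge2$. For $u\in[0,w^*)$, let $N=N(u)\ge1$ be the number of configurations of weight greater than $u$. All integrals below are over $[0,w^*)$. Since every $w(x)$ and every $M_i$ lies in $[0,w^*]$,

$$Z=\int N\,du,\qquad \hat Z=\int\sum_i c_i\,\mathbf 1[M_i>u]\,du. \tag{3}$$

By (1), the levels with $2^i\le 8N$ contribute at most $8N$ to the second integrand. Hence

$$\hat Z\le 8Z+R,\qquad\text{where}\quad R=\int\sum_{i:\,2^i>8N}2^{i-1}\,\mathbf 1[M_i>u]\,du .$$

A query at level $i$ exceeds $u$ only if one of these $N$ configurations hashes to $\mathbf 0$, which has probability at most $N/2^i$. For $M_i$ to exceed $u$, some $k$ of the $T$ independent queries must do so, and there are at most $2^T\le4^k$ ways to choose them. So for $2^i>8N$,

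$$\Pr[M_i>u]\le\Big(\frac{4N}{2^i}\Big)^k=2^{-k}\Big(\frac{8N}{2^i}\Big)^k\le 2^{-k}\Big(\frac{8N}{2^i}\Big)^2 .$$

Summing a geometric series,

$$\mathbb E[R]\le 2^{-k}\int(8N)^2\sum_{i:\,2^i>8N}2^{-i-1}\,du\le2^{-k}\int 8N\,du=2^{-k}\cdot8Z .$$

By Markov's inequality, $\Pr[\hat Z>16Z]\le\Pr[R>8Z]\le2^{-k}$. □

The theorem of Ermon et al. follows by substituting their value of $T$.

**Corollary 1** ([7, Theorem 3]). *Let $\delta>0$ and $0<\alpha\le0.0042$, and suppose that (2) gives $T\ge3$. For any uniform families $\mathcal H^{n,i}$, WISH returns $\hat Z\le16Z$ with probability at least $1-\delta$.*

*Proof.* Since $T>0$, we have $n\ge2$ and $\delta<1$. Then $T\ge(\ln 2/\alpha)\ln(1/\delta)\ge2\log_2(1/\delta)$, so $2^{-T/2}\le\delta$. □

Replacing the MAP values by smaller ones can only decrease $\hat Z$. Both results therefore remain true when the solver returns suboptimal solutions.

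### 4.2 WHY THREE REPETITIONS ARE NEEDED

The condition $T\ge3$ is not written in [7]. It holds automatically for $n\ge2$ and $\delta\le0.98$, because $\ln(1/0.98)\ln2/0.0042>3$. For $n=1$ or $\delta\ge1$, formula (2) gives $T\le0$ and the algorithm is undefined. This leaves $T\in\{1,2\}$, where the statement fails. The following example is not needed for the proof above. It shows that Corollary 1 omits no value of $T$ for which the original theorem is true.

**Proposition 1.** *Fix $\alpha>0$ and $T\in\{1,2\}$, and let $\delta=\exp(-\alpha T/\ln n)$, so that (2) holds. For all large $n$ there are weights and uniform families with $\Pr[\hat Z\le16Z]<1-\delta$.*

*Proof.* Take

$$w(x)=\Big(1+\sum_{j=1}^n2^{j-1}x_j\Big)^{-1},\qquad h(x)=(x_1,\dots,x_i)+b \bmod 2,$$

with $b$ uniform in $\{0,1\}^i$. Then $Z\le1+n\ln2\le n$ for $n\ge4$. Also $w_i^1=1/U_i$, where the $U_i$ are independent and $U_i$ is uniform on $\{1,\dots,2^i\}$. Since $T\le2$, we have $M_i\ge w_i^1/2$, and so $c_iM_i\ge2^i/(4U_i)$.

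For $i\ge100$, define

$$V_i=\frac{2^{100}}{\lceil 2^{100-i}U_i\rceil}\le\frac{2^i}{U_i}.$$

The denominator of $V_i$ is uniform on $\{1,\dots,2^{100}\}$. The $V_i$ are therefore bounded and i.i.d., with mean $\sum_{j\le2^{100}}1/j>69$. The event $\hat Z\le16Z$ forces $\sum_{i=100}^nV_i\le64n$, which has probability $O(1/n)$ by Chebyshev's inequality. On the other hand, $1-\delta\sim\alpha T/\ln n$. □

If the median of two values is instead defined as the smaller one, the case $T=2$ is valid. Both queries must then exceed $u$, so the proof of Theorem 1 applies with $k=2$ and gives failure probability at most $1/4<\delta$.

## 5 UPPER BOUNDS: PAIRWISE INDEPENDENT HASHING

With pairwise independence, the same method also controls underestimation.

**Theorem 2.** *If the families $\mathcal H^{n,i}$ are pairwise independent and $T\ge3$, then $Z/16\le\hat Z\le16Z$ with probability at least $1-0.9^{\lceil T/2\rceil}$.*

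*Proof.* Keep the notation of Theorem 1, and let $J(u)=\{0\}\cup\{i:2^i\le N/4\}$. Define

$$L=\int\sum_{i\in J(u)}c_i\,du,\qquad D=\int\sum_{i\in J(u)}c_i\,\mathbf 1[M_i\le u]\,du .$$

By (1), the first integrand is at least $N/8$, so $L\ge Z/8$. By (3), $\hat Z\ge L-D$. Level 0 contributes nothing to $D$, because $M_0=w^*$.

For $i\in J(u)$ with $i\ge1$, let $S$ count the configurations of weight greater than $u$ that hash to $\mathbf 0$ in one query. Its mean is $\mu=N/2^i\ge4$, and pairwise independence gives $\mathbb E[S^2]\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[S>0]\ge\mu^2/\mathbb E[S^2]\ge4/5$.

The event $M_i\le u$ requires $S=0$ in some $k$ of the queries. Since $\binom Tk\le\binom{2k}k\le\frac38\,4^k$ for $k\ge2$, it has probability at most $\frac38(4/5)^k$. Thus $\mathbb E[D]\le\frac38(4/5)^kL$, and Markov's inequality gives

$$\Pr[\hat Z<Z/16]\le\Pr[D>L/2]\le\tfrac34(4/5)^k .$$

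Together with Theorem 1, the failure probability is at most

$$2^{-k}+\tfrac34(4/5)^k\le0.73\,(4/5)^{k-2}\le0.9^k.\qquad\square$$

Any $T\ge\max\{3,\,19\ln(1/\delta)\}$ therefore gives a 16-approximation with probability at least $1-\delta$. For $\delta\le1/2$ this takes $O(n\ln(1/\delta))$ MAP queries, compared with $O(n\ln(n/\delta))$ from a union bound over the levels.

## 6 CONCLUSIONS

We proved the short-XOR guarantee for WISH by writing the estimate as an integral over thresholds and bounding its expected overshoot. One geometric series and one application of Markov's inequality replace the quantile analysis. The proof covers every $T\ge3$, which is exactly the range of $T$ in which the original statement holds. It also shows that the number of repetitions need not grow with the dimension, for either the one-sided or the two-sided guarantee.
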